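\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\pa}{\mathrm{Pa}}

\begin{document}

\begin{center}
{\bf\LARGE Identifiability of Discrete Scale Family (DSF) Directed Acyclic Graphical Models with Unknown Distributions and Unknown Links}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study DAG models for count data in which the conditional laws of each node are binomial thinnings of one another. Neither these laws nor the dependence of their mean on the parents is given any parametric form. The class is a count analogue of additive noise models, and it contains generalized hypergeometric, zero-inflated and Poisson-lognormal conditionals. Assuming only full support and finite conditional moments, we determine all dependent bivariate distributions that admit such a model in both directions. They form three explicit finite-dimensional families, and in each of them the regression functions decrease geometrically. It follows, without faithfulness, that a graph on any number of nodes is identifiable unless one of its edges has a special form. We also give an algorithm that recovers the graph consistently without being told any node distribution.
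\end{abstract}

\section{Introduction}

A directed acyclic graphical (DAG) model describes how each of several variables depends on its direct causes. A basic question is whether the joint distribution determines the graph. Conditional independence relations determine at most its Markov equivalence class \cite{spirtes}, so the conditional distributions must be restricted in some way.

For continuous variables, a nonparametric restriction is enough. \cite{shimizu} identifies linear models with non-Gaussian noise, and \cite{hoyer,peters} identify additive noise models in which both the regression functions and the noise laws are unknown. Under smoothness conditions, \cite{zhang} lists the bivariate distributions for which this fails.

For count data, \cite{pr15,pr18} identify Poisson and quadratic variance function models. Park and Park \cite{pp} extend the idea to generalized hypergeometric distributions (GHDs), using the \emph{constant moments ratio} (CMR) property: the $r$-th conditional factorial moment of a node is a constant times the $r$-th power of its conditional mean. They need the constant to be known at every node. It was not known in their data analysis, and they examine misspecified distributions only by simulation. Their work thus raises a question. Does the direction of an edge come from knowing the constants, or from the mere fact that the ratios are constant?

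Later work relaxes the distributional assumptions in other ways. \cite{choi} treats a parametric zero-inflated hypergeometric class, and \cite{bodik} treats prescribed exponential families with arbitrary source nodes. \cite{gao} allows arbitrary additive count noise, but the conditional means must be linear. The closest result is \cite{song}, where the conditional laws of a node are exponential tilts of an unknown base measure and identifiability rests on nonlinearity of the canonical parameter. That condition excludes log-linear Poisson edges. Moreover, a zero-inflated Poisson or Poisson-lognormal regression is not a family of tilts. None of these results answers the question above.

In this paper we answer it for counts with full support. We replace the hypergeometric function in \cite{pp} by an arbitrary function, and call the resulting models \emph{discrete scale family} (DSF) DAG models. Our main result, Thm.~\ref{thm:biv}, lists every bivariate distribution that is a DSF model in both directions. One family on the list consists of auto-models with Poisson or negative binomial conditionals \cite{besag,arnold}. To our knowledge, the other two are new. Thm.~\ref{thm:multi} then gives identifiability for any number of nodes. For example, the graph is identifiable as soon as each parent raises the mean of each of its children at one configuration, whatever the distributions are. We also give a Thinning Scoring (TS) algorithm with a finite-sample guarantee.

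Section~2.1 fixes notation, Section~2.2 introduces the models, and Section~2.3 states the identifiability results. Section~3 concerns the algorithm. Section~4 shows by examples that the assumptions cannot simply be dropped. Proofs are in the Appendix.

\section{DSF DAG Models and Identifiability}

\subsection{Problem set-up and notation}

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, and let $\pa(j)$ be the set of parents of $j$. A set $A\subset V$ is \emph{ancestral} if it contains the parents of all its nodes. A \emph{sink} of $A$ is a node of $A$ with no child in $A$. The vector $X=(X_j)_{j\in V}$ takes values in $\N^p$, where $\N=\{0,1,\dots\}$, and is fully observed. Its law factorizes over $G$ if $P(x)=\prod_j P(x_j\mid x_{\pa(j)})$. For ancestral $A$, the law of $X_A$ is then the product of the factors with $j\in A$.

We write $(x)_r$ and $\langle x\rangle^r$ for the falling and rising factorials, and p.g.f.\ for probability generating function. For $\kappa\in[0,1]$, the \emph{thinning} $\kappa\circ N$ of a count $N$ is Binomial$(N,\kappa)$ given $N$. It is the standard discrete substitute for multiplication by $\kappa$ \cite{svh}.

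\subsection{Discrete Scale Family (DSF) DAG Models}

\begin{definition}[DSF DAG Models]
A \emph{discrete scale family} is a collection of laws, each with support $\N$ and with finite moments of all orders, such that of any two members one is a thinning of the other. A law $P$ is a \emph{DSF DAG model} on $G$ if it factorizes over $G$ and, for every $j\in V$,
\begin{itemize}
\item[(i)] the laws of $X_j$ given $X_{\pa(j)}=w$, as $w$ varies, form a DSF;
\item[(ii)] the link $\theta_j(w)=\E(X_j\mid X_{\pa(j)}=w)$ depends on every coordinate of $w$.
\end{itemize}
\end{definition}

Condition (ii) only says that $G$ has no superfluous edge. A single law is a DSF, so source nodes are restricted only by the support and moment conditions. Marginal moments of the other nodes may be infinite. The two main ways of generating such a model are
\[
X_j=\kappa_j(X_{\pa(j)})\circ N_j
\qquad\text{and}\qquad
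X_j\sim\mathrm{Poisson}\big(\theta_j(X_{\pa(j)})\,W_j\big),
\]
where the functions and the laws of the independent noises $N_j$, $W_j$ are all unknown.

\begin{proposition}[CMR Property]\label{prop:cmr}
Consider a DSF. For $\theta>0$ not exceeding the mean of some member, let $a(\theta)=(a_y(\theta))_{y\ge0}$ be the thinning of that member which has mean $\theta$.
\begin{itemize}
\item[(i)] There are a function $F$ and constants $f_r>0$ such that $a(\theta)$ has p.g.f.\ $F(\theta(s-1))$ and $r$-th factorial moment $f_r\theta^r$. In particular, $a_y(\theta)=\theta^yF^{(y)}(-\theta)/y!$.
\item[(ii)] If $\theta\le\bar\theta$, then $(\theta/\bar\theta)^y a_y(\bar\theta)\le a_y(\theta)\le f_y\theta^y/y!$. For fixed $y$ and $\theta\to0$,
\[
a_y(\theta)=\theta^y\big(f_y-f_{y+1}\theta+O(\theta^2)\big)/y!.
\]
\item[(iii)] If the means of the members are unbounded, there is a random variable $W\ge0$ with $\E W=1$ such that $a(\theta)$ is the mixed law $\mathrm{Poisson}(\theta W)$ for all $\theta$.
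\end{itemize}
\end{proposition}

We call the $f_r$ the \emph{moments ratios} of the family. Conversely, laws with support $\N$, exponential tails and common moments ratios form a DSF, because they are determined by their moments. For such laws, our model is exactly the CMR property of \cite{pp} with unspecified constants. Table~\ref{tab} gives examples.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Family & $F(z)$, up to a rescaling of $z$\\
\midrule
Poisson & $e^z$\\
Negative binomial with shape $\nu$ & $(1-z)^{-\nu}$\\
GHD with support $\N$ \cite{pp} & ${}_mF_n[a;b;z]$, convergent near $0$\\
Mixed Poisson, e.g.\ Poisson-lognormal & $\E e^{zW}$, $z\le 0$\\
Any DSF $F_0$ with constant zero inflation $\pi$ & $\pi+(1-\pi)F_0(z)$\\
\bottomrule
\end{tabular}
\caption{Some discrete scale families.}\label{tab}
\end{table}

\subsection{Identifiability}

Consider first two nodes. The argument of \cite{pp} finds the source by comparing the marginal moments ratio of each node with its known value. That comparison is unavailable here, since any marginal law is allowed at the source. We must instead decide when the laws of $Y$ given $X$ and the laws of $X$ given $Y$ can both be DSFs. We call such a pair \emph{reversible}.

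\begin{theorem}[Classification of reversible pairs]\label{thm:biv}
Let $X,Y$ be dependent, with $P(x,y)>0$ on $\N^2$. The pair is reversible if and only if one of the following holds for some $\rho\in(0,1)$.
\begin{itemize}
\item[(I)] $P(x,y)\propto A_xB_y\,\rho^{xy}$, where each of $A$ and $B$ is a Poisson or negative binomial mass function.
\item[(II)] For some $\alpha,\beta>0$,
\[
\E(s^Xt^Y)=\sum_{k,l\ge0}\alpha^k\beta^l\rho^{kl}\,\frac{(s-1)^k(t-1)^l}{k!\,l!}.
\]
\item[(III)] For some $\delta>0$,
\[
\E(s^Xt^Y)=\frac{D(\delta(s+t-1))}{D(\delta)},\qquad\text{where } D(z)=\sum_{n\ge0}\rho^{n(n-1)/2}\frac{z^n}{n!}.
\]
\end{itemize}
In every case there are $c>0$ and $\omega\in[0,1)$ such that
\begin{equation}\label{eq:link}
\E(Y\mid X=x)=\frac{c\,\rho^x}{1-\omega\rho^x}\qquad\text{for all }x\in\N.
\end{equation}
All three types occur: (II) defines a positive law whenever $\beta e^{\alpha(1-\rho)}<1$, and (III) does whenever $\delta\le1$.
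\end{theorem}

A model $X\to Y$ has three infinite-dimensional parameters: the law of $X$, the link, and the family of $Y$. The reversible models have at most five real parameters, and all are negatively correlated. The Poisson case of (I) is the known obstruction when both conditionals are required to be Poisson \cite{bodik}. Type (II) has Poisson marginals and non-Poisson conditionals. The function $D$ in (III) is known as the deformed exponential. The moments ratios of $Y$ given $X$ in (II) and (III) are, respectively,
\begin{equation}\label{eq:special}
f_r=\exp\{\alpha(1-\rho^r-r(1-\rho))\}\qquad\text{and}\qquad f_r=\rho^{r(r-1)/2}.
\end{equation}

The proof starts from one observation: weighting the joint law by $(Y)_l$ reweights the law of $X$ by the $l$-th power of the link. Letting $l\to\infty$ shows that both links are log-convex. Tail estimates then force the form \eqref{eq:link}, and the functional equation that remains can be solved exactly.

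For $p$ nodes we need only exclude edges that resemble the three types.

\begin{assumption}[Identifiability Condition]\label{ass}
No edge is \emph{critical}. An edge $j\to k$ is critical if both of the following hold.
\begin{itemize}
\item[(C1)] For every value $w$ of the other parents of $k$, the function $x\mapsto\theta_k(x,w)$ is constant or has the form \eqref{eq:link}, with parameters that may depend on $w$.
\item[(C2)] Either (a) the moments ratios of node $k$ have one of the forms \eqref{eq:special}; or (b) the family of node $k$ is Poisson or negative binomial, and some law of $X_j$ given its parents is a mixture of Poisson laws, or of negative binomial laws with a common shape, whose mixing distribution has infinitely many atoms.
\end{itemize}
\end{assumption}

\begin{theorem}[Identifiability]\label{thm:multi}
Let $P$ be a DSF DAG model on $G$ that satisfies Assumption~\ref{ass}.
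\begin{itemize}
\item[(i)] A node $j$ of an ancestral set $A$ is a sink of $A$ if and only if the laws of $X_j$ given $X_{A\setminus\{j\}}$ form a DSF.
\item[(ii)] $G$ is the only DAG on which $P$ is a DSF DAG model.
\end{itemize}
\end{theorem}

Faithfulness is not assumed, and the competing models in (ii) need not satisfy Assumption~\ref{ass}. The passage from two nodes to $p$ nodes by conditioning follows the idea of \cite{peters}. The assumption can be checked one edge at a time, from either the link or the distributions.

\begin{corollary}\label{cor}
Assumption~\ref{ass} holds if each edge $j\to k$ has at least one of the following properties.
\begin{itemize}
\item[(a)] $\theta_k(x+1,w)>\theta_k(x,w)$ for at least one $(x,w)$.
\item[(b)] The conditional laws of $X_k$ have variance at least their mean, and are neither Poisson nor negative binomial.
\item[(c)] The conditional laws of $X_j$ and of $X_k$ are GHDs as in Table~\ref{tab}.
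\end{itemize}
\end{corollary}

Part (a) puts no condition on the families, and parts (b) and (c) put none on the links. Part (b) covers zero-inflated Poisson, zero-inflated negative binomial and Poisson-lognormal nodes. By part (c), a GHD DAG model with full support, such as a log-linear Poisson model, is identifiable within the whole nonparametric class.

\section{Algorithm}

Thm.~\ref{thm:multi}(i) suggests removing sinks one at a time, as is done with other criteria in \cite{peters,rolland,song}. In the spirit of \cite{pp}, the search may be restricted by an undirected graph $\mathcal N$, whose neighborhoods we denote by $\mathcal N(j)$. We require that $\mathcal N$ contain the moral graph of $G$, which joins two nodes if they are adjacent or have a common child. The complete graph is always a valid choice.

We compare all moments ratios at once through p.g.f.s. For a node $j$, a set $S\not\ni j$ and a value $w$ of $X_S$, let
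\[
H_w(z)=\E\big[(1-z)^{X_j}\mathbf 1(X_S=w)\big],\qquad z\in[0,1],
\]
with $0^0=1$. The \emph{thinning score} and, for $i\in S$, the \emph{edge score} are
\begin{align*}
\mathcal S(j,S)&=\sup_{w,w'}\ \min_{\substack{\kappa,\kappa'\in[0,1]\\ \max(\kappa,\kappa')=1}}\ \max_{z\in[0,1]}\big|H_w(\kappa z)H_{w'}(0)-H_{w'}(\kappa' z)H_w(0)\big|,\\
\mathcal T(i,j,S)&=\sup_{w,w'\text{ differing only at }i}\big|H_w(1)H_{w'}(0)-H_{w'}(1)H_w(0)\big|.
\end{align*}
Their estimates $\widehat{\mathcal S}$ and $\widehat{\mathcal T}$ replace expectations by sample averages.

\begin{algorithm}[h]
\caption{Thinning Scoring}
\KwIn{$n$ i.i.d.\ samples, a graph $\mathcal N$, a threshold $t>0$}
$A\leftarrow V$\;
\While{$A\neq\emptyset$}{
Choose $j\in A$ minimizing $\widehat{\mathcal S}(j,\mathcal N(j)\cap A)$\;
$\widehat{\pa}(j)\leftarrow\{i\in\mathcal N(j)\cap A:\ \widehat{\mathcal T}(i,j,\mathcal N(j)\cap A)>t\}$\;
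$A\leftarrow A\setminus\{j\}$\;
}
\KwOut{the DAG $\widehat G$ with parent sets $\widehat{\pa}(j)$}
\end{algorithm}

\subsection{Computational Complexity}

The TS algorithm evaluates $O(p^2)$ scores. Only observed values of $X_S$ contribute, so each score involves at most $n^2$ pairs $(w,w')$. For the thinning score, each pair requires two min-max problems over scalars. No search over graphs or orderings is needed.

\subsection{Statistical Guarantees}

Let $b$ be the maximum degree of $\mathcal N$. Let $\Delta$ be the smallest of the following numbers, as $A$ ranges over the ancestral sets: $\mathcal S(j,\mathcal N(j)\cap A)$ for non-sinks $j$ of $A$, and $\mathcal T(i,j,\mathcal N(j)\cap A)$ for sinks $j$ of $A$ and $i\in\pa(j)$. If $G$ has no edges, put $\Delta=1$.

\begin{theorem}[Recovery of the graph]\label{thm:alg}
Consider a DSF DAG model that satisfies Assumption~\ref{ass}, and let $\mathcal N$ contain its moral graph. Then $\Delta>0$, and for $0<t\le\Delta/2$,
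\[
P(\widehat G\neq G)\le 2^{b+1}p\,\exp(-nt^2/128).
\]
\end{theorem}

With the complete graph and $t=n^{-1/4}$, the algorithm is strongly consistent and uses no information about the model. With a sparse $\mathcal N$ and $t=\Delta/2$, a sample size of order $\Delta^{-2}(b+\log p)$ suffices. The margin $\Delta$ depends on the model, and we do not claim a uniform lower bound for it.

\section{Deviations from the Assumptions}

\paragraph{Bounded counts.} Of any two Bernoulli laws, one is a thinning of the other, so thinning cannot orient a pair of binary variables. Some condition on the supports is therefore necessary. Our results do not cover bounded nodes, such as the binomial nodes allowed in \cite{pp,song}.

\paragraph{Infinite means.} Let $S_1,S_2$ be independent Sibuya variables, with p.g.f.\ $1-(1-s)^a$ and $0<a<1$. Let $(B_1,B_2)$ be an independent binary pair with any positive law, and put $X=B_1S_1$, $Y=B_2S_2$. Every conditional p.g.f.\ has the form $1-c(1-s)^a$, and thinning by $\kappa$ replaces $c$ by $c\kappa^a$. Hence Thm.~\ref{thm:biv} fails if no moments are required.

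\paragraph{Critical edges.} Let $P(x_1,x_2,x_3)\propto\rho^{x_1(x_2+x_3)}/(x_1!\,x_2!\,x_3!)$. Given $X_1$, the variables $X_2,X_3$ are independent $\mathrm{Poisson}(\rho^{X_1})$. Add $X_4\sim\mathrm{Poisson}(\rho^{X_2+X_3})$. This is a DSF DAG model on $1\to\{2,3\}\to4$. Given $(X_2,X_3)$, the variables $X_1$ and $X_4$ are i.i.d., so the same law is also a DSF DAG model on $4\to\{2,3\}\to1$. Thus without Assumption~\ref{ass} even the Markov equivalence class can be lost. The assumption is sufficient, and we do not claim it is necessary. For $p=2$, Thm.~\ref{thm:biv} gives the exact condition.

\section{Appendix}

\subsection{Proof for Proposition~\ref{prop:cmr}}

\begin{proof}
(i) If $N$ has p.g.f.\ $g$, then $\kappa\circ N$ has p.g.f.\ $g(1+\kappa(s-1))$, and $\E(\kappa\circ N)_r=\kappa^r\E(N)_r$. For a member $N$ with mean $\bar\theta$, put $F(z)=\E(1+z/\bar\theta)^N$ on $[-\bar\theta,0]$ and $f_r=\E(N)_r/\bar\theta^r$. Different members give compatible definitions, and (i) follows.

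(ii) The lower bound is the probability that the count equals $y$ before thinning and no unit is removed. The upper bound and the expansion are the Bonferroni inequalities for the binomial moments $f_r\theta^r/r!$.

(iii) The formula for $F$ shows that $u\mapsto F(-u)$ is completely monotone on $(0,\infty)$ and tends to $1$ at $0$. By Bernstein's theorem, $F(-u)=\E e^{-uW}$. This is a classical fact; see \cite{mecke}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:biv}}

\subsubsection*{Sufficiency and existence}

In (I), the law of $Y$ given $X=x$ is proportional to $B_y\rho^{xy}$. These laws are all Poisson, or all negative binomial with one shape, so they form a DSF. In (II), the coefficient of $s^x$ is
\[
\frac{\alpha^x}{x!}\sum_{l\ge0}e^{-\alpha\rho^l}\frac{(\beta\rho^x(t-1))^l}{l!}.
\]
In (III), it is a multiple of $D(\delta\rho^x(t-1))$, because $D^{(n)}(z)=\rho^{n(n-1)/2}D(\rho^nz)$. In both cases the p.g.f.\ of $Y$ given $X=x$ is a fixed entire function of $\rho^x(t-1)$. So these laws form a DSF, with moments ratios \eqref{eq:special}. The same arguments apply to $X$ given $Y$.

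The coefficient of $s^xt^y$ in (II) is a positive multiple of $\sum_i e^{-\alpha\rho^{y+i}}(-\beta\rho^x)^i/i!$. In (III) it is a positive multiple of $D(-\delta\rho^{x+y})$. Under the stated conditions these series alternate, and their terms decrease in modulus, strictly after the first step. Hence the coefficients are positive. They sum to $1$.

\subsubsection*{Necessity: notation}

Let $(X,Y)$ be dependent and reversible, with marginal mass functions $p_x$ and $q_y$. Put $\theta_x=\E(Y\mid X=x)$ and $\eta_y=\E(X\mid Y=y)$. Neither sequence is constant. We call the law of $Y$ given $X=x$ \emph{row} $x$, and the law of $X$ given $Y=y$ \emph{column} $y$. Prop.~\ref{prop:cmr} provides $a,F,f_l$ for the rows and corresponding objects $b,\widetilde F,g_k$ for the columns. Then
\[
P(x,y)=p_x\,a_y(\theta_x)=q_y\,b_x(\eta_y).
\]
Multiplying by $(y)_l$ and summing gives
\begin{equation}\label{eq:key}
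\sum_y (y)_l\,q_y\,b_x(\eta_y)=f_l\,p_x\,\theta_x^l\qquad(x,l\in\N).
\end{equation}
Every statement below has a mirror image with $X$ and $Y$ exchanged. Constants $c,C>0$ may change from line to line. They may depend on $P$ and on a fixed row index $x$, as may the constants implied by $\asymp$ and $O(\cdot)$.

\subsubsection*{Step 1: both links attain a maximum, or both are unbounded}

Suppose that $\eta$ is bounded, and take an integer $M>2\sup_y\eta_y$. By Markov's inequality, $b_x(\eta_y)\le1\le2\sum_{i\le M}b_i(\eta_y)$ for all $x,y$. By \eqref{eq:key}, $p_x\theta_x^l\le2\sum_{i\le M}p_i\theta_i^l$. Letting $l\to\infty$ gives $\theta_x\le\max_{i\le M}\theta_i$. So $\theta$ attains a maximum, and by symmetry so does $\eta$.

\subsubsection*{Step 2: both links are log-convex}

For fixed $x$, we claim that $b_{x+1}(\eta_y)^2\le C\,b_x(\eta_y)\,b_{x+2}(\eta_y)$ for all $y$. If $\eta$ attains a maximum, this holds because Prop.~\ref{prop:cmr}(ii) gives $b_x(\eta_y)\asymp\eta_y^x$. If $\eta$ is unbounded, it follows from Prop.~\ref{prop:cmr}(iii) and the Cauchy--Schwarz inequality. Applying Cauchy--Schwarz to \eqref{eq:key} now gives
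\[
p_{x+1}^2\theta_{x+1}^{2l}\le C\,p_x\,p_{x+2}\,(\theta_x\theta_{x+2})^l.
\]
Letting $l\to\infty$ yields $\theta_{x+1}^2\le\theta_x\theta_{x+2}$.

\subsubsection*{Step 3: the links are bounded}

Suppose not. Then row $x$ is $\mathrm{Poisson}(\theta_xW)$, column $y$ is $\mathrm{Poisson}(\eta_yW')$, and $f_l=\E W^l\ge1$. Since $\eta$ is log-convex and unbounded, there are $y_0$ and $\tau<1$ with $\eta_{y-1}\le\tau\eta_y$ for $y>y_0$. For these $y$, put
\[
\xi_y=\log\big(b_0(\eta_{y-1})/b_0(\eta_y)\big)\ge0.
\]
We have $b_0(\eta_y)\ge P(0,y)\ge c^{y+1}/y!$, the last bound because row $0$ is mixed Poisson. Telescoping gives
\begin{equation}\label{eq:xi}
P(0,y)\le\exp\Big(-\sum_{y_0<i\le y}\xi_i\Big),\qquad \xi_y\le Cy^2.
\end{equation}

Fix $x$ with $\theta_x>\theta_0$. Let $Z=\eta_yW'$, and let $\E^*$ denote expectation with the weight $e^{-Z}/\E e^{-Z}$. Then $\E^*e^{(1-\tau)Z}=b_0(\tau\eta_y)/b_0(\eta_y)\le e^{\xi_y}$. So the event $(1-\tau)Z>\xi_y+u$ has weighted probability at most $e^{-u}$, and $\E^*Z^x\le C(1+\xi_y)^x$. Since $P(x,y)/P(0,y)=\E^*Z^x/x!$, we obtain
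\begin{equation}\label{eq:ratio}
a_y(\theta_x)\le C(1+\xi_y)^x\,a_y(\theta_0)\qquad(y>y_0).
\end{equation}

Let $B=\{y>y_0:\xi_y>1\}$. Split it into $B_1=\{y\in B:|B\cap[0,y]|>y^{1/3}\}$ and $B_2=B\setminus B_1$. Considering the largest element of $B_2\cap[0,z]$ shows that $|B_2\cap[0,z]|\le z^{1/3}$ for all $z$. For $l>y_0$, let $Y_l$ have mass function $(y)_l\,a_y(\theta_x)/(f_l\theta_x^l)$, so that $Y_l\ge l$. By \eqref{eq:xi} and \eqref{eq:ratio}, as $l\to\infty$,
\begin{align*}
P(Y_l\notin B\text{ or }Y_l\le l^4)&\le C\,l^{8x}(\theta_0/\theta_x)^l\to0,\\
P(Y_l\in B_1,\ Y_l>l^4)&\le C\,\theta_x^{-l}\sum_{y>l^4}y^{l+2x}e^{-y^{1/3}}\to0.
\end{align*}
The second limit holds because $\theta_x^{-l}y^{l+2x}\le\exp(Cy^{1/4}\log y)$ when $y>l^4$.

Finally, $Y_l-l$ is mixed Poisson. Condition on its Poisson mean $m$. If $m\le l$, then $Y_l>l^4$ has probability at most $2l^{-3}$. If $m>l$, then $Y_l>3m$ has probability at most $1/m$, and each single value has probability at most $m^{-1/2}$. In that case $Y_l\in B_2$ has probability at most $1/m+(3m)^{1/3}m^{-1/2}\le Cl^{-1/6}$. Hence $P(Y_l\in B_2,\ Y_l>l^4)\to0$. The three probabilities sum to $1$, a contradiction.

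\subsubsection*{Step 4: a common rate of decay}

A bounded log-convex sequence is nonincreasing. We rescale $\theta$ and $\eta$ so that $\theta_0=\eta_0=1$, absorbing the factors into $F,f_l,\widetilde F,g_k$. Parts (i) and (ii) of Prop.~\ref{prop:cmr} remain valid. Let $N$ have the law $n_y=a_y(1)$ of row $0$, so that row $x$ is the law of $\theta_x\circ N$. By Prop.~\ref{prop:cmr}(ii),
\begin{equation}\label{eq:comp}
\frac{a_y(\theta_x)}{n_y}=\frac{p_0}{p_x}\,\frac{b_x(\eta_y)}{b_0(\eta_y)}\asymp\eta_y^x\qquad\text{uniformly in }y.
\end{equation}
If $\inf_y\eta_y>0$, then taking factorial moments in \eqref{eq:comp} gives $\theta_x^l\asymp1$ uniformly in $l$, so $\theta$ is constant. Hence $\eta_y\to0$, and likewise $\theta_x\to0$.

By log-convexity, the limits $\rho=\lim\theta_x^{1/x}$ and $\rho'=\lim\eta_y^{1/y}$ exist in $(0,1]$. Since $\theta_x^y\,n_y\le a_y(\theta_x)\le Cn_y\eta_y^x$, we have $\theta_x\le(\rho')^x$. Thus $\rho\le\rho'$. By symmetry,
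\begin{equation}\label{eq:rho}
\rho=\rho'\qquad\text{and}\qquad\theta_x\le\rho^x.
\end{equation}

\subsubsection*{Step 5: $\rho<1$}

Suppose that $\rho=1$. Extend $\lambda(y)=-\log\eta_y$ to $[0,\infty)$ by linear interpolation. It is concave, increasing and unbounded, with $\lambda(0)=0$ and $\lambda(z)=o(z)$. In particular, $\lambda(uz)\le u\lambda(z)$ for $u\ge1$. Put
\[
T(z)=P(N\ge z),\qquad T_x(z)=P(\theta_x\circ N\ge z),\qquad h=-\log T.
\]
In this step $x\ge1$, and the inequalities hold for all $z$ above a threshold that depends on $x$. Chernoff's bounds for the binomial law give
\begin{equation}\label{eq:chern}
\tfrac12\,T(2z/\theta_x)\le T_x(z)\le T\big(z/(2\theta_x)\big)+e^{-z/6}\,T(z).
\end{equation}
By \eqref{eq:comp}, $T_x(z)\le Ce^{-x\lambda(z)}T(z)$. With the left half of \eqref{eq:chern}, this gives
\begin{equation}\label{eq:low}
h(2z/\theta_x)-h(z)\ge x\lambda(z)/2.
\end{equation}
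Let $L=2/\theta_1$. By \eqref{eq:low}, $T(Lz)\le T(z)/2$. Summing \eqref{eq:comp} over $z\le y<Lz$ therefore gives $T_x(z)\ge c\,e^{-Lx\lambda(z)}T(z)$. With the right half of \eqref{eq:chern} and $\lambda(z)=o(z)$, this gives
\begin{equation}\label{eq:up}
h\big(z/(2\theta_x)\big)-h(z)\le2Lx\lambda(z).
\end{equation}

Using \eqref{eq:up} for one row with $\theta_x\le1/4$, we find a constant $K$ such that $h(2z)-h(z)\le K\lambda(z)$ for large $z$. For any $x$, let $J=\lceil\log_2(2/\theta_x)\rceil$. Summing over $J$ doublings and using \eqref{eq:low} gives $x\lambda(z)/2\le KJ\lambda(2^Jz)$. Since $\rho=1$, we have $J=o(x)$, so we can choose $x$ with $x\ge4KJ$. Fix the corresponding $J$. Then $\lambda(2^Jz)\ge2\lambda(z)$ for all $z$ above some $z_0$, and hence
\begin{equation}\label{eq:poly}
\lambda(uz)\ge\tfrac12u^{1/J}\lambda(z)\qquad(u\ge1,\ z\ge z_0).
\end{equation}
So $-\log\eta_y$ grows at least like a positive power of $y$. By symmetry, $-\log\theta_x$ grows at least like a positive power of $x$.

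Now take any $x$ for which $u=1/(2L\theta_x)\ge1$. For large $z$, apply \eqref{eq:poly}, then \eqref{eq:low} for row $1$ at the point $uz$, and then \eqref{eq:up}:
\[
\tfrac14u^{1/J}\lambda(z)\le\tfrac12\lambda(uz)\le h(Luz)-h(uz)\le h\big(z/(2\theta_x)\big)-h(z)\le2Lx\lambda(z).
\]
Thus $u\le(8Lx)^J$, so $-\log\theta_x$ grows at most logarithmically in $x$. This is a contradiction.

\subsubsection*{Step 6: the exact form of the links}

Let $\Psi(t)=\sum_yn_yt^y$ have radius of convergence $1/\omega$, where $\omega\in[0,1]$. For $t\ge0$, the p.g.f.\ of row $x$ equals $\Psi(1-\theta_x+\theta_xt)$, whether finite or not.

Suppose that $\omega>0$. The radius of convergence for row $x$ is then $1+(1/\omega-1)/\theta_x$. By \eqref{eq:comp} it also equals $\rho^{-x}/\omega$. Since $\rho<1$, this forces $\omega<1$ and gives the first formula in \eqref{eq:exact} below.

Suppose that $\omega=0$. If $\theta_x<\tau'<\tau<\rho^x$, then \eqref{eq:comp} gives $\Psi(\tau t)\le C\Psi(1-\theta_x+\theta_xt)\le C\Psi(\tau't)$ for large $t$. Iterating shows that $\Psi$ grows polynomially, which is impossible because every $n_y$ is positive. So $\theta_x=\rho^x$ by \eqref{eq:rho}.

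In all cases, with $1/\omega'$ the radius of convergence for column $0$,
\begin{equation}\label{eq:exact}
\theta_x=\frac{(1-\omega)\rho^x}{1-\omega\rho^x},\qquad\eta_y=\frac{(1-\omega')\rho^y}{1-\omega'\rho^y},\qquad\omega,\omega'\in[0,1).
\end{equation}
This proves \eqref{eq:link}. It also shows that $F(z)=\Psi(1+z)$ and $\widetilde F$ are analytic on discs containing $[-1,0]$.

\subsubsection*{Step 7: if $\omega>0$ or $\omega'>0$, the law has type (I)}

By symmetry, assume $\omega>0$. Put $\gamma_k=g_{k+1}/g_k$. By \eqref{eq:comp}, \eqref{eq:exact} and the expansion in Prop.~\ref{prop:cmr}(ii), there are $c_x>0$ such that, as $y\to\infty$,
\begin{equation}\label{eq:exp}
\rho^{-xy}a_y(\theta_x)=c_x\,n_y\big(1+d_x\rho^y+O(\rho^{2y})\big),\qquad d_x=x\omega'-(1-\omega')(\gamma_x-\gamma_0).
\end{equation}
The generating function of the left side is $\Psi(U_xw)$, where
\[
U_xw=1-\theta_x+\theta_x\rho^{-x}w=\frac{1-\sigma_x}{\omega}+\sigma_xw,\qquad\sigma_x=\frac{1-\omega}{1-\omega\rho^x}.
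\]
For $x\ge1$ we have $0<\sigma_x<1$. The affine maps $U_x$ send the disc $|w|<1/\omega$ into itself. They all fix $1/\omega$, so they commute.

By \eqref{eq:exp}, $\Psi_x(w):=\Psi(U_xw)-c_x\Psi(w)$ extends analytically to $|w|<R:=1/(\omega\rho)$. Since $R>1/\omega$, each $U_x$ with $x\ge1$ maps a strictly larger centered disc into $|w|<R$. For $x,x'\ge1$ and $|w|<1/\omega$, commutativity gives
\[
\Psi_x(U_{x'}w)-\Psi_{x'}(U_xw)=c_{x'}\Psi(U_xw)-c_x\Psi(U_{x'}w).
\]
The left side has radius of convergence greater than $R$. The right side has coefficients $c_xc_{x'}n_y\rho^y(d_x-d_{x'}+O(\rho^y))$, so its radius is exactly $R$ unless $d_x=d_{x'}$. Therefore $d_x$ is constant for $x\ge1$. Equivalently,
\[
\gamma_x=\gamma_1+(x-1)\zeta\quad(x\ge1),\qquad\text{where }\zeta=\omega'/(1-\omega').
\]
It follows that $\widetilde F'(z)=g_1(1-\zeta z)^{-\gamma_1/\zeta}$, read as $g_1e^{\gamma_1z}$ if $\zeta=0$. For $x\ge1$ and all $y$, we then have
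\[
\frac{(x+1)P(x+1,y)}{P(x,y)}=\frac{\eta_y\widetilde F^{(x+1)}(-\eta_y)}{\widetilde F^{(x)}(-\eta_y)}=\frac{\gamma_x\eta_y}{1+\zeta\eta_y}=\gamma_x(1-\omega')\rho^y.
\]
So $P(x,1)/P(x,0)=C_0\rho^x$ for $x\ge1$, with $C_0>0$ independent of $x$. The left side equals $\theta_xF'(-\theta_x)/F(-\theta_x)$, and $\rho^x=\theta_x/(1-\omega+\omega\theta_x)$. Hence
\[
(1-\omega-\omega z)F'(z)=C_0F(z)
\]
at the points $z=-\theta_x\to0$, and so identically. Solving this equation shows that every row, including row $0$, is negative binomial: $a_y(\theta_x)\propto\langle\nu\rangle^y(\omega\rho^x)^y/y!$ with $\nu=C_0/\omega$.

Thus $P(x,y)\propto A_xB_y\rho^{xy}$, where $B$ is row $0$ and $A$ is column $0$. In particular $P(1,y)/P(0,y)$ is proportional to $\rho^y$. The same differential equation, now for $\widetilde F$ and $\omega'$, shows that $A$ is negative binomial if $\omega'>0$ and Poisson if $\omega'=0$. This is type (I).

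\subsubsection*{Step 8: if $\omega=\omega'=0$, the factorial moments are explicit}

Now $\theta_x=\rho^x$ and $\eta_y=\rho^y$. The marginal p.g.f.s $\Phi_X$ and $\Phi_Y$ are entire, since $p_x\le P(x,0)/a_0(1)$ and symmetrically for $q_y$. Define
\[
\mathcal A_k=\Phi_X^{(k)}/g_k,\qquad\mathcal B_l=\Phi_Y^{(l)}/f_l,\qquad\gamma_k=g_{k+1}/g_k,\qquad\varphi_l=f_{l+1}/f_l.
\]
Computing $\E[(X)_k(Y)_l]$ by conditioning on each variable gives $f_l\rho^{kl}\Phi_X^{(k)}(\rho^l)=g_k\rho^{kl}\Phi_Y^{(l)}(\rho^k)$. Therefore
\begin{equation}\label{eq:AB}
\mathcal A_k(\rho^l)=\mathcal B_l(\rho^k),\qquad\mathcal A_k'=\gamma_k\mathcal A_{k+1},\qquad\mathcal B_l'=\varphi_l\mathcal B_{l+1}\qquad(k,l\in\N).
\end{equation}

\emph{The limit $k\to\infty$.} Each $\mathcal A_k$ has positive coefficients, and $\mathcal A_k(1)=\Phi_Y(\rho^k)\le1$. Also $\mathcal A_k(\rho^l)\to\mathcal B_l(0)>0$ for each $l$. By Vitali's theorem, $\mathcal A_k$ converges locally uniformly on the open unit disc to a function $\mathcal A$. Hence $\gamma_k=\mathcal A_k'(\rho)/\mathcal A_{k+1}(\rho)$ has a finite limit $\alpha\ge0$, and $\mathcal A'=\alpha\mathcal A$. So $\mathcal A(v)=C_1e^{\alpha v}$ with $C_1>0$.

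Let $\gamma_*\ge1$ bound all $\gamma_k$. Since $\mathcal A_k^{(i)}(0)=\gamma_k\cdots\gamma_{k+i-1}\mathcal A_{k+i}(0)\le\gamma_*^i$, the convergence holds on the whole plane. Thus $\mathcal B_l(0)=C_1e^{\alpha\rho^l}$ for all $l\ge0$. Symmetrically, $\varphi_l\to\beta\ge0$ and $\mathcal A_k(0)=C_1e^{\beta\rho^k}$. The constant is the same because $\mathcal A_k(0)\to C_1$. Consequently,
\begin{equation}\label{eq:series}
\frac{\mathcal A_k(v)}{C_1}=\sum_{i\ge0}\gamma_k\cdots\gamma_{k+i-1}\,e^{\beta\rho^{k+i}}\,\frac{v^i}{i!}.
\end{equation}

\emph{The first correction.} Put $\varepsilon_k=\gamma_k-\alpha$ and $m_k=\sup_{i\ge k}|\varepsilon_i|$. The coefficient of $v^i/i!$ in \eqref{eq:series} differs from $\alpha^i$ by at most $C(i+1)\gamma_*^i(m_k+\rho^k)$. Take $v=\rho^l$, use \eqref{eq:AB}, and separate the terms $i=0,1$. This gives
\begin{equation}\label{eq:first}
\left|\frac{\mathcal B_l(\rho^k)-\mathcal B_l(0)}{C_1}-\big(e^{\beta\rho^k}-1\big)-\big(\gamma_ke^{\beta\rho^{k+1}}-\alpha\big)v\right|\le K(m_k+\rho^k)v^2,
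\end{equation}
with $K$ independent of $k$ and $l$.

Fix $l$ with $Kv\le1/2$. Then \eqref{eq:first} gives $|\varepsilon_k|\le m_k/2+C\rho^k$ for all $k$. Taking suprema yields $m_k=O(\rho^k)$. Next, for arbitrary $l$, divide \eqref{eq:first} by $v\rho^k$. We see that $\varepsilon_k/\rho^k$ differs from a sequence that converges as $k\to\infty$ by at most $Cv$, with $C$ independent of $l$. As $v$ can be arbitrarily small, $\varepsilon_k/\rho^k$ converges to some $\delta\in\mathbb R$.

Subtract $e^{\alpha v}$ from \eqref{eq:series}, divide by $\rho^k$, and let $k\to\infty$. By dominated convergence, at $v=\rho^l$,
\[
\frac{\mathcal B_l'(0)}{C_1}=\beta e^{\alpha\rho v}+\delta\sum_{i\ge1}\alpha^{i-1}\frac{1-\rho^i}{1-\rho}\frac{v^i}{i!}=e^{\alpha\rho v}\big(\beta+\delta L_\alpha(v)\big),\qquad L_\alpha(v):=\int_0^ve^{\alpha(1-\rho)u}\,du.
\]
On the other hand, $\mathcal B_l'(0)=\varphi_l\mathcal B_{l+1}(0)=C_1\varphi_le^{\alpha\rho v}$. This proves the first identity in
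\begin{equation}\label{eq:phi}
\varphi_l=\beta+\delta L_\alpha(\rho^l),\qquad\gamma_k=\alpha+\delta L_\beta(\rho^k)\qquad(k,l\in\N).
\end{equation}
The second is its mirror image. It has the same $\delta$, since the first identity gives $(\varphi_l-\beta)/\rho^l\to\delta$. We also record that
\begin{equation}\label{eq:marg}
p_k=g_k\mathcal A_k(0)/k!=C_1\,g_k\,e^{\beta\rho^k}/k!.
\end{equation}

\subsubsection*{Step 9: the three solutions}

Suppose first that $\alpha=\beta=0$. Then $\delta>0$ and $f_l=g_l=\delta^l\rho^{l(l-1)/2}$, so $F(z)=D(\delta z)$. By \eqref{eq:marg} and Taylor's formula,
\[
\E(s^Xt^Y)=C_1\sum_x\frac{(\delta s)^x}{x!}\rho^{x(x-1)/2}D\big(\delta\rho^x(t-1)\big)=C_1D\big(\delta(s+t-1)\big).
\]
This is type (III).

Otherwise we may assume $\alpha>0$, by symmetry. Consider the entire function
\[
\Xi(u,v)=\sum_{i\ge0}\frac{(\alpha v)^i}{i!}\,\Xi_i(u),\qquad\Xi_i(u)=e^{\beta\rho^iu}\prod_{m<i}\Big(1+\frac\delta\alpha L_\beta(\rho^mu)\Big).
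\]
By \eqref{eq:AB}, \eqref{eq:series} and \eqref{eq:phi}, we have $\mathcal B_l(u)=C_1\Xi(u,\rho^l)$ at every $u=\rho^k$, and hence for all $u$. Near $u=0$,
\[
\log\Xi_i(u)=(e_1+e_2\rho^i)\,u+e_3(1-\rho^{2i})\,u^2+O(u^3),
\]
where $e_1,e_2,e_3$ do not depend on $i$. So $\Xi_i''(0)$ is a fixed polynomial of degree at most two in $\rho^i$. It follows that $\partial_u^2\Xi(0,v)$ is a linear combination of $e^{\alpha v}$, $e^{\alpha\rho v}$ and $e^{\alpha\rho^2v}$.

We compute the same quantity from $\mathcal B_l''(0)=\varphi_l\varphi_{l+1}\mathcal B_{l+2}(0)$. Put $\kappa=\delta/(\alpha(1-\rho))$, so that $\varphi_l=\beta-\kappa+\kappa e^{\alpha(1-\rho)\rho^l}$. At every $v=\rho^l$, and hence for all $v$,
\[
\partial_u^2\Xi(0,v)=(\beta-\kappa)^2e^{\alpha\rho^2v}+\kappa(\beta-\kappa)\big(e^{\alpha\rho v}+e^{\alpha(1-\rho+\rho^2)v}\big)+\kappa^2e^{\alpha v}.
\]
Since $\rho<1-\rho+\rho^2<1$, linear independence of exponentials forces $\kappa(\beta-\kappa)=0$.

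If $\kappa=0$, then $\varphi_l=\beta>0$ and $\gamma_k=\alpha$. Row $x$ is $\mathrm{Poisson}(\beta\rho^x)$ and column $0$ is $\mathrm{Poisson}(\alpha)$. This is type (I).

If $\kappa=\beta>0$, then \eqref{eq:phi} gives $f_l=\beta^le^{\alpha(1-\rho^l)}$ and $g_k=\alpha^ke^{\beta(1-\rho^k)}$. By \eqref{eq:marg}, $X\sim\mathrm{Poisson}(\alpha)$. Hence
\[
\E[(X)_k(Y)_l]=f_l\,\rho^{kl}\,\Phi_X^{(k)}(\rho^l)=\alpha^k\beta^l\rho^{kl}.
\]
The joint p.g.f.\ is entire, because both marginal p.g.f.s are. So this is type (II), and the proof is complete. \qed

\subsection{Proof for Theorem~\ref{thm:multi}}

\begin{proof}
(i) If $j$ is a sink of $A$, its laws given $X_{A\setminus\{j\}}$ are its laws given its parents, and they form a DSF.

Conversely, suppose that these laws form a DSF and that $j$ has a child in $A$. Fix a topological ordering of $G$, and let $k$ be the last child of $j$ in $A$. Let $U$ consist of the nodes of $A\setminus\{j\}$ that precede $k$. We show that $j\to k$ is critical.

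As a function of $x_j$, the law of $X_j$ given $X_{A\setminus\{j\}}$ is proportional to the product of the factors of $j$ and of its children in $A$. These involve only nodes in $U\cup\{j,k\}$. So this law equals the law of $X_j$ given $X_{U\cup\{k\}}$. Also, the law of $X_k$ given $X_{U\cup\{j\}}$ is its law given its parents. Hence, for each value $u$, the pair $(X_j,X_k)$ is reversible given $X_U=u$. By Thm.~\ref{thm:biv}, it is independent or has one of the types (I)--(III). Since $\pa(k)\setminus\{j\}\subset U$, \eqref{eq:link} gives (C1).

The link $\theta_k$ depends on $x_j$, so the pair is dependent for some $u$. If its type is (II) or (III), then (C2)(a) holds. Suppose that its type is (I). A p.g.f.\ is determined by the p.g.f.\ of any thinning with $\kappa>0$. So a DSF with one Poisson member is entirely Poisson, and a DSF with one negative binomial member is entirely negative binomial with that shape. This applies to the family of node $k$, and to the laws of $X_j$ given $X_{U\cup\{k\}}$. Since $\pa(j)\subset U$, the law of $X_j$ given $X_{\pa(j)}=u_{\pa(j)}$ is a mixture of the latter laws. It gives positive weight to the components indexed by $(u,y)$, $y\in\N$. Their means are distinct, by the mirror image of \eqref{eq:link}. So (C2)(b) holds. In both cases Assumption~\ref{ass} is violated.

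(ii) Let $P$ also be a DSF DAG model on $G'$, and let $j$ be a sink of $G'$. The laws of $X_j$ given $X_{V\setminus\{j\}}$ form a DSF, so $j$ is a sink of $G$ by (i). In either graph, the parents of $j$ are exactly the coordinates on which $\E(X_j\mid X_{V\setminus\{j\}})$ depends. So the two parent sets agree. Deleting $j$ leaves the other factors of both models unchanged and preserves Assumption~\ref{ass}. Induction on $p$ gives $G=G'$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor}}

\begin{proof}
(a) The functions allowed in (C1) are nonincreasing.

(b) A member of a DSF with mean $\theta$ has variance $\theta+(f_2-1)\theta^2$, so here $f_2\ge1$. The families \eqref{eq:special} have $f_2=e^{-\alpha(1-\rho)^2}<1$ and $f_2=\rho<1$. Hence (C2) fails.

(c) For a GHD, $f_{r+1}/f_r$ is a rational function of $r$, and $f_r\le C^{r+1}r!$. For the families \eqref{eq:special}, this ratio is nonconstant and converges exponentially fast, so it is not rational. This excludes (C2)(a).

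Suppose that (C2)(b) holds, and let $\Lambda>0$ be the random mean in the mixture. Put $M(z)=\E\Lambda^z$ for $\Re z\ge0$. The $r$-th factorial moment of the mixture is $M(r)$ or $M(r)\langle\nu\rangle^r/\nu^r$. Since the mixture is a GHD, $M(r)\le C^{r+1}r!$, and there are nonzero polynomials $R_1,R_2$ such that $R_2(r)M(r+1)=R_1(r)M(r)$ on $\N$. (Laws with moments of this kind are studied in \cite{janson}.) Consider
\[
\psi(z)=\frac{R_2(z)M(z+1)-R_1(z)M(z)}{\Gamma(z+1)}.
\]
For $x\ge0$ we have $|M(x+iy)|\le C^{x+1}\Gamma(x+1)$. The product formula for $\Gamma$ gives $\Gamma(x+1)/|\Gamma(x+1+iy)|\le e^{\pi|y|/2}$. So $\psi$ is analytic for $\Re z>0$, continuous and of exponential type for $\Re z\ge0$, and $O(e^{c|y|})$ on the imaginary axis for some $c<\pi$. Carlson's theorem \cite{boas} states that such a function vanishes identically if it vanishes on $\N$.

Set $z=iy$ in the numerator and divide by $(iy)^m$, where $m=\max(\deg R_1,\deg R_2)$. We obtain $c_2M(1+iy)-c_1M(iy)\to0$ as $|y|\to\infty$, for some $(c_1,c_2)\ne(0,0)$. This expression is the Fourier transform, in the variable $\log\ell$, of the finite measure $(c_2\ell-c_1)P(\Lambda\in d\ell)$. A finite measure whose Fourier transform vanishes at infinity has no atoms. So $\Lambda$ has at most one atom, which contradicts (C2)(b).
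\end{proof}

\subsection{Proof for Theorem~\ref{thm:alg}}

\begin{proof}
Let $A$ be ancestral, $j\in A$ and $S=\mathcal N(j)\cap A$. Since $\mathcal N$ contains the moral graph, the laws of $X_j$ given $X_S$ are its laws given $X_{A\setminus\{j\}}$. Each has support $\N$. Each is bounded by a multiple of a law of $X_j$ given its parents, and so has finite moments of all orders. The score $\mathcal S(j,S)$ vanishes exactly when, of any two of these laws, one is a thinning of the other. By Thm.~\ref{thm:multi}(i), this happens exactly when $j$ is a sink of $A$. For a sink, $H_w(1)/H_w(0)=a_0(\theta_j(w_{\pa(j)}))$, and $a_0$ is strictly decreasing. So $\mathcal T(i,j,S)>0$ exactly when $i\in\pa(j)$. Thus $\Delta$ is a minimum of finitely many positive numbers.

Now fix any $j$ and $S\subset\mathcal N(j)$. Choose an injection $\iota$ from the values of $X_S$ into $\N$. The events $\{X_S=w\}$ and $\{X_S=w,\,X_j\le m\}$ correspond to intervals for the real variable $\iota(X_S)+X_j/(X_j+1)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, its empirical distribution function is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2n\epsilon^2}$. In that case the probabilities of all these events are estimated within $2\epsilon$. Since $H_w(0)=P(X_S=w)$ and
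\[
H_w(z)=\sum_{m\ge0}z(1-z)^m\,P(X_S=w,\,X_j\le m)\qquad(0<z\le1),
\]
every $H_w(z)$ is estimated within $2\epsilon$. Hence every score for $(j,S)$ is estimated within $8\epsilon$.

Take $\epsilon=t/16$ and a union bound over the at most $2^bp$ pairs $(j,S)$. Except with probability $2^{b+1}p\,e^{-nt^2/128}$, all scores are estimated within $t/2$. Then the scores that vanish have estimates at most $t/2$, and those that are at least $\Delta$ have estimates at least $3t/2$. So whenever $A$ is ancestral, the algorithm selects a sink of $A$ and finds its parents exactly. Removing a sink leaves an ancestral set, and induction gives $\widehat G=G$.
\end{proof}

\end{document}
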